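# A Sharp Finite-Noise Consistency Bound for Quadratically Constrained Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

**The covariance attached to a quadratically constrained least squares estimate comes from a linearization and is evaluated at the estimate itself. This paper asks whether it can be optimistic when the noise is not small. The criterion is the normalized estimation error squared (NEES) in the $n-1$ directions that this singular covariance describes. For Gaussian noise, inverse-covariance weighting and a positive semi-definite constraint matrix, the square root of the NEES is proven to lie below a chi variable with $n-1$ degrees of freedom in increasing convex order, at every noise level and every true state. Under these hypotheses the mean NEES never exceeds $n-1$, and an upper-tail chi-square test pooled over any number of independent runs has at most $e$ times its nominal false alarm rate. The proof rests on an exact identity for convex functions of a Gaussian vector. Counterexamples show that the mean bound can fail for other weights and for indefinite constraints, and that the factor $e$ cannot be replaced by one. The results are applied to vector normalization and to a single constrained Kalman correction.**

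## I. Introduction

Sun vectors, attitude quaternions and positions on a reference ellipsoid all satisfy a quadratic equality constraint. De Ruiter [1] derived a covariance for the least squares estimate of such a quantity, and built a constrained Kalman filter on it. Two approximations enter this covariance: terms beyond first order in the noise are dropped, and the true state is replaced by its estimate. It is natural to ask whether the result can understate the error once the noise is comparable to the radii of curvature of the constraint set. The set is not convex, so in that regime the estimate may jump from one side of it to the other.

A covariance is commonly judged by its normalized estimation error squared (NEES) [2]. The closest earlier work on this statistic appears to be that of Pázman [3, 4] in nonlinear regression. He obtained a chi-square law for the squared error projected onto the tangent space at the estimate, for models with zero Riemannian curvature. That result neglects the probability that the data fall beyond a center of curvature, and the flatness assumption excludes every ellipsoid in three or more dimensions. Andrews and Mikusheva [5] gave curvature-dependent bounds for the least squares residual, which is a different statistic. The general upper bounds for Wald statistics of singular hypotheses in [6, 7] concern limiting distributions, and use as many degrees of freedom as there are variables. Hansen and Sokol [8] described how the jumps of a nonconvex projection enter its risk. Nespoli et al. [9] showed that projection onto a convex hypersurface reduces the error when the unconstrained estimate lies outside it. None of these results gives the nominal NEES bound at finite noise.

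The objective here is to prove such a bound with no neglected event and no condition on the curvature. Under Gaussian noise, a bound with $n$ degrees of freedom is elementary. It is shown that the nominal number $n-1$ suffices in increasing convex order, and hence for every moment of the NEES, if the weight is the inverse noise covariance and the constraint matrix is positive semi-definite. The result follows from a Gaussian inequality for arbitrary convex Lipschitz functions, which appears to be new. Its second-moment case follows from a Gaussian form of Reilly's formula [10], and its proof starts from a standard Gaussian change of variables [11].

Section II formulates the problem and reduces it to a question about convex functions. Section III contains the identity, the inequality and the consistency theorem, followed by an extension to non-Gaussian noise and three counterexamples. Section IV gives applications, and Section V concludes. The proofs are collected in Appendix A.

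## II. Problem Formulation

Throughout, $n\geq2$, $\|\cdot\|$ is the Euclidean norm, $\mathbf{A}^+$ is the pseudoinverse of $\mathbf{A}$, and $x_+=\max\{x,0\}$. The length of a standard Gaussian vector in $\mathbb{R}^k$ is denoted by $\chi_k$. The sum of the $2\times2$ principal minors of $\mathbf{A}$ is denoted by $s_2(\mathbf{A})$.

The measurement is

$$\mathbf{y}=\mathbf{H}\mathbf{x}_{true}+\mathbf{v},\qquad \mathbf{x}_{true}^T\mathbf{D}\mathbf{x}_{true}=\ell>0, \tag{1}$$

where $\mathbf{x}_{true}\in\mathbb{R}^n$ is fixed and $\mathbf{H}$ has full column rank. Unless stated otherwise, $\mathbf{D}=\mathbf{D}^T\geq\mathbf{0}$ and $\mathbf{v}\sim\mathcal{N}(\mathbf{0},\mathbf{R})$ with $\mathbf{R}>\mathbf{0}$. The estimate $\hat{\mathbf{x}}$ is a global solution of the following problem.

**Problem 1**

Given $\mathbf{W}=\mathbf{W}^T>\mathbf{0}$, minimize

$$(\mathbf{y}-\mathbf{H}\mathbf{x})^T\mathbf{W}(\mathbf{y}-\mathbf{H}\mathbf{x})\quad\text{subject to}\quad\mathbf{x}^T\mathbf{D}\mathbf{x}=\ell. \tag{2}$$

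Without the constraint, the solution is

$$\mathbf{x}_{unc}=\overline{\mathbf{W}}^{-1}\mathbf{H}^T\mathbf{W}\mathbf{y},\qquad\overline{\mathbf{W}}=\mathbf{H}^T\mathbf{W}\mathbf{H}. \tag{3}$$

The covariance of [1, Eq. (48)], evaluated at $\hat{\mathbf{x}}$, is

$$\mathbf{P}=\mathbf{B}\mathbf{H}^T\mathbf{W}\mathbf{R}\mathbf{W}\mathbf{H}\mathbf{B},\qquad \mathbf{B}=\overline{\mathbf{W}}^{-1}-\frac{\overline{\mathbf{W}}^{-1}\mathbf{D}\hat{\mathbf{x}}\hat{\mathbf{x}}^T\mathbf{D}\overline{\mathbf{W}}^{-1}}{\hat{\mathbf{x}}^T\mathbf{D}\overline{\mathbf{W}}^{-1}\mathbf{D}\hat{\mathbf{x}}}. \tag{4}$$

This $\mathbf{B}$ agrees with [1, Eq. (45)]. Both matrices send $\mathbf{q}$ to the unique $\delta\mathbf{x}$ for which $\hat{\mathbf{x}}^T\mathbf{D}\delta\mathbf{x}=0$ and $\overline{\mathbf{W}}\delta\mathbf{x}-\mathbf{q}$ is a multiple of $\mathbf{D}\hat{\mathbf{x}}$.

The range of $\mathbf{P}$ is the tangent space at $\hat{\mathbf{x}}$, so $\mathbf{P}$ can describe only the tangential part of the error. The matrix $\mathbf{B}\overline{\mathbf{W}}$ is the $\overline{\mathbf{W}}$-orthogonal projector onto that space. The tangential error is therefore defined by

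$$\tilde{\mathbf{x}}=\mathbf{B}\overline{\mathbf{W}}(\hat{\mathbf{x}}-\mathbf{x}_{true})=\mathbf{B}\mathbf{H}^T\mathbf{W}\mathbf{v}. \tag{5}$$

The second equality is exact, because stationarity makes $\overline{\mathbf{W}}(\hat{\mathbf{x}}-\mathbf{x}_{unc})$ a multiple of $\mathbf{D}\hat{\mathbf{x}}$, and $\mathbf{B}\mathbf{D}\hat{\mathbf{x}}=\mathbf{0}$. The NEES is

$$\epsilon=\tilde{\mathbf{x}}^T\mathbf{P}^+\tilde{\mathbf{x}}. \tag{6}$$

It is unchanged by invertible linear changes of state coordinates. It does not measure the error transverse to the tangent space, and no claim about that component is made in this paper.

If $\mathbf{B}$ were deterministic, $\epsilon$ would have the law of $\chi^2_{n-1}$. However, $\mathbf{B}$ depends on the same noise that it multiplies in (5). What remains immediate is that $\epsilon$ is at most the NEES of $\mathbf{x}_{unc}$, which has the law of $\chi_n^2$. This leads to the following question.

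**Problem 2**

Determine whether, and in what sense, $\epsilon$ is bounded by its nominal law $\chi^2_{n-1}$ at all noise levels.

For a Lipschitz function $f:\mathbb{R}^n\to\mathbb{R}$, define at its points of differentiability

$$\Lambda_f(\mathbf{z})=\left(\|\mathbf{z}\|^2\|\nabla f(\mathbf{z})\|^2-(\mathbf{z}^T\nabla f(\mathbf{z}))^2\right)^{1/2}. \tag{7}$$

**Proposition 1**

Let $\mathbf{W}=\mathbf{R}^{-1}$ and $\mathbf{z}=\overline{\mathbf{W}}^{1/2}(\mathbf{x}_{unc}-\mathbf{x}_{true})$. There is a deterministic convex 1-Lipschitz function $f$ such that, for almost every value of $\mathbf{z}$, the solution of Problem 1 is unique and $\epsilon=\Lambda_f(\mathbf{z})^2$.

**Proof** See Appendix A 1.

The function $f$ is the signed distance to the constraint set in whitened coordinates. The jumps of the estimate are kinks of $f$, and these can be smoothed without losing convexity.

## III. Main Results

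Let $\mathbf{z}\sim\mathcal{N}(\mathbf{0},\mathbf{I}_n)$, and first let $f$ be convex, 1-Lipschitz and twice continuously differentiable. At the point $\mathbf{z}$, put

$$r=\|\nabla f\|,\quad\mathbf{u}=\nabla f/r,\quad\boldsymbol{\Pi}=\mathbf{I}-\mathbf{u}\mathbf{u}^T,\quad\mathbf{p}=\boldsymbol{\Pi}\mathbf{z},\quad\mathbf{G}=\nabla^2f,$$

where $\mathbf{u}$ is a fixed unit vector if $r=0$. Then $\Lambda_f(\mathbf{z})=r\|\mathbf{p}\|$. Define

$$\mathbf{M}_0=(\mathbf{u}^T\mathbf{G}\mathbf{u})\mathbf{G}-\mathbf{G}\mathbf{u}\mathbf{u}^T\mathbf{G},\qquad\mathbf{M}_1=\text{trace}[\boldsymbol{\Pi}\mathbf{G}]\,\mathbf{G}-\mathbf{G}\boldsymbol{\Pi}\mathbf{G}. \tag{8}$$

Since $\mathbf{G}\geq\mathbf{0}$, the Cauchy–Schwarz inequality gives $(\mathbf{b}^T\mathbf{G}\mathbf{b})\mathbf{G}-\mathbf{G}\mathbf{b}\mathbf{b}^T\mathbf{G}\geq\mathbf{0}$ for every $\mathbf{b}$. Taking $\mathbf{b}=\mathbf{u}$ shows that $\mathbf{M}_0\geq\mathbf{0}$. Summing over an orthonormal basis of $\mathbf{u}^\perp$ shows that $\mathbf{M}_1\geq\mathbf{0}$.

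For a scalar or matrix-valued polynomial $q$ on $\mathbf{u}^\perp$ and $0\leq t\leq1$, Mehler's operator is

$$T_tq(\mathbf{p})=E_{\boldsymbol{\zeta}}\left[q\left(t\mathbf{p}+\sqrt{1-t^2}\,\boldsymbol{\zeta}\right)\right],$$

where $\boldsymbol{\zeta}$ is standard Gaussian on $\mathbf{u}^\perp$ and $\mathbf{z}$ is held fixed.

**Proposition 2**

Let $f$ be as above, with bounded Hessian, and let $\gamma$ be an even polynomial. Put $g(\mathbf{p})=\gamma(\|\mathbf{p}\|)$ on $\mathbf{u}^\perp$. Let $g''$ be its Hessian on that subspace, written as an $n\times n$ matrix that annihilates $\mathbf{u}$. Then,

$$E[\gamma(\chi_{n-1})]-E[T_rg(\mathbf{p})]=E\,\text{trace}\left[\mathbf{M}_0\,T_rg''(\mathbf{p})+\int_0^1t\,\mathbf{M}_1\,T_{tr}g''(\mathbf{p})\,dt\right]. \tag{9}$$

**Proof** See Appendix A 2.

For $\gamma(x)=x^2$ one has $g''=2\boldsymbol{\Pi}$, and (9) reduces to

$$E[\Lambda_f(\mathbf{z})^2]=(n-1)E[r^2]-2E[s_2(\mathbf{G})]. \tag{10}$$

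More generally, the right side of (9) is nonnegative whenever $\gamma$ is convex. Removing the smoothness of $f$ and the polynomial form of $\gamma$ yields the following inequality.

**Theorem 1** Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex and 1-Lipschitz, and let $\mathbf{z}\sim\mathcal{N}(\mathbf{0},\mathbf{I}_n)$. For every nondecreasing convex function $\gamma:[0,\infty)\to\mathbb{R}$,

$$E[\gamma(\Lambda_f(\mathbf{z}))]\leq E[\gamma(\chi_{n-1})]. \tag{11}$$

Equality holds when $f$ is linear with unit gradient.

**Proof** See Appendix A 3.

The relation (11), for all such $\gamma$, is known as increasing convex order. Problem 2 can now be answered.

**Theorem 2** Consider (1) with $\mathbf{D}\geq\mathbf{0}$, $\mathbf{v}\sim\mathcal{N}(\mathbf{0},\mathbf{R})$ and $\mathbf{W}=\mathbf{R}^{-1}$.

1. For every nondecreasing convex function $\gamma:[0,\infty)\to\mathbb{R}$,

$$E[\gamma(\sqrt{\epsilon})]\leq E[\gamma(\chi_{n-1})]. \tag{12}$$

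   In particular, $E[\epsilon^k]\leq E[\chi_{n-1}^{2k}]$ for every real $k\geq1/2$, and $E[\epsilon]\leq n-1$.

2. If $\text{rank}[\mathbf{D}]=1$, then $\epsilon$ has exactly the law of $\chi^2_{n-1}$. If $\text{rank}[\mathbf{D}]\geq2$, then $E[\epsilon]<n-1$.

**Proof** See Appendix A 4.

The bound is also approached for every fixed $\mathbf{D}$ as $\mathbf{R}$ is scaled to zero, since the tangent space at $\hat{\mathbf{x}}$ then converges to that at $\mathbf{x}_{true}$.

The proof of part 1 uses only the convexity of the region enclosed by the constraint set. It therefore covers any continuously differentiable boundary of a convex region, with $\mathbf{D}\hat{\mathbf{x}}$ in (4) replaced by the normal at $\hat{\mathbf{x}}$.

### A. Non-Gaussian Noise

The bound on the mean requires only elliptical symmetry.

**Proposition 3**

Let $\mathbf{D}\geq\mathbf{0}$ and $\mathbf{W}=\mathbf{R}^{-1}$. Suppose that $\mathbf{R}^{-1/2}\mathbf{v}$ has a spherically symmetric density and identity covariance. Then $E[\epsilon]\leq n-1$.

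**Proof** See Appendix A 5.

### B. Limits of the Guarantee

To first order, (4) is valid for every weight and does not depend on the signs of the eigenvalues of $\mathbf{D}$. At finite noise, both matter. Furthermore, (12) cannot be strengthened to a comparison of individual quantiles.

**Proposition 4**

Let $n=2$ and $\mathbf{H}=\mathbf{I}$, with Gaussian noise, so that the nominal mean of $\epsilon$ is 1.

1. There is an example with $\mathbf{D}>\mathbf{0}$ and $\mathbf{W}\neq\mathbf{R}^{-1}$ for which $E[\epsilon]>1.24$.
2. There is an example with $\mathbf{D}$ indefinite and $\mathbf{W}=\mathbf{R}^{-1}$ for which $E[\epsilon]>1.63$.
3. For every $c>0$, there is an example with $\mathbf{D}>\mathbf{0}$ and $\mathbf{W}=\mathbf{R}^{-1}$ for which $\Pr(\epsilon>c^2)>\Pr(\chi_1^2>c^2)$.

**Proof** See Appendix A 6.

In part 1, the covariance (4) is computed with the correct $\mathbf{R}$. The optimism is caused by the choice of weight alone.

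## IV. Aerospace Applications

### A. Pooled Consistency Tests

An estimator is usually validated by summing its NEES over independent runs and comparing the sum with a chi-square threshold [2].

**Corollary 1**

Let $\epsilon_1,\ldots,\epsilon_N$ come from independent problems, of dimensions $n_1,\ldots,n_N$, that satisfy the hypotheses of Theorem 2. Put $\nu=\sum_i(n_i-1)$. Then, for every $c>0$,

$$\Pr\left(\epsilon_1+\cdots+\epsilon_N>c^2\right)\leq e\,\Pr\left(\chi^2_\nu>c^2\right). \tag{13}$$

**Proof** See Appendix A 7.

An upper-tail test with a nominal false alarm rate of 1% thus has a true rate below 2.72%, for any number of runs and any noise level. Removing the extra degree of freedom is essential here. For fixed $n$, the false alarm bound obtained from $n$ degrees of freedom per run tends to 100% as $N\to\infty$. In the examples of parts 1 and 2 of Proposition 4, the rejection rate does tend to 100%, by the law of large numbers.

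### B. Constrained Kalman Corrections

*1. Weighted Correction*

Suppose that, given the true state, a prior estimate has a zero-mean Gaussian error with positive definite covariance. Suppose also that this error is independent of the Gaussian noise in a linear measurement. The correction in [1, Sec. IV.B], with its regularization parameter set to zero, is then Problem 1 for the stacked data with $\mathbf{W}=\mathbf{R}^{-1}$. Hence Theorem 2 applies to it. This statement covers one correction only, since the next prior error is in general no longer Gaussian.

*2. Normalization*

The simplest way to enforce the constraint is to rescale an unconstrained estimate with covariance $\mathbf{C}$. The estimate and its linearized covariance are

$$\hat{\mathbf{x}}=\mathbf{x}_{unc}\sqrt{\frac{\ell}{\mathbf{x}_{unc}^T\mathbf{D}\mathbf{x}_{unc}}},\qquad\mathbf{P}=\mathbf{F}\mathbf{C}\mathbf{F}^T,\qquad\mathbf{F}=\mathbf{I}-\frac{1}{\ell}\hat{\mathbf{x}}\hat{\mathbf{x}}^T\mathbf{D}. \tag{14}$$

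**Corollary 2**

Let $\mathbf{D}\geq\mathbf{0}$ and $\mathbf{x}_{unc}\sim\mathcal{N}(\mathbf{x}_{true},\mathbf{C})$ with any $\mathbf{C}>\mathbf{0}$. Define $\epsilon$ by (6) and (14), with $\tilde{\mathbf{x}}=\mathbf{F}(\hat{\mathbf{x}}-\mathbf{x}_{true})$. Then (12) holds, and so does (13) for independent runs.

**Proof** See Appendix A 7.

For $\mathbf{D}=\mathbf{I}$, the estimate in (14) is the norm-constrained update of [12], although $\mathbf{P}$ differs from the matrix propagated there. Normalizing a Gaussian vector or quaternion estimate is therefore protected for every error covariance. By part 1 of Proposition 4, the orthogonal projection onto a general ellipsoid used in [1, Sec. IV.A] has no such protection for its linearized covariance.

*3. Example*

Consider a sun vector, with $n=3$, $\mathbf{H}=\mathbf{D}=\mathbf{I}$, $\ell=1$ and $\mathbf{R}=\mathbf{W}^{-1}=\sigma^2\mathbf{I}$. Up to a constant, $f=\|\mathbf{w}\|$ with $\mathbf{w}=\mathbf{z}+\mathbf{x}_{true}/\sigma$, so $s_2(\mathbf{G})=\|\mathbf{w}\|^{-2}$. Apply (10) to $(\|\mathbf{w}\|^2+\eta^2)^{1/2}$, for which $s_2\leq3\|\mathbf{w}\|^{-2}$, and let $\eta\to0$. This gives

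$$E[\epsilon]=2-2E\left[\|\mathbf{w}\|^{-2}\right]=2-2\int_0^1\exp\left(-\frac{1-t^2}{2\sigma^2}\right)dt. \tag{15}$$

For $\sigma=0.1$, $0.5$ and $1$, the mean NEES is $1.98$, $1.36$ and $0.55$, against a nominal value of 2.

## V. Conclusions

For Gaussian noise, inverse-covariance weighting and a positive semi-definite constraint matrix, the linearized covariance of the quadratically constrained least squares estimate has been shown to be conservative at every noise level, as measured by the moments of the tangential NEES. The bound has the nominal $n-1$ degrees of freedom and is attained. It limits the false alarm rate of pooled upper-tail tests to $e$ times the nominal rate. Neither the weighting assumption nor the semi-definiteness can be dropped. The transverse error, the behavior of a filter over many corrections, and the best constant in (13) are not determined here.

## APPENDIX A: MATHEMATICAL PROOFS

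### 1. Proof of Proposition 1

Put $\mathbf{L}=\overline{\mathbf{W}}^{1/2}$ and $\mathcal{K}=\{\mathbf{L}(\mathbf{x}-\mathbf{x}_{true}):\mathbf{x}^T\mathbf{D}\mathbf{x}\leq\ell\}$. This set is closed and convex, with nonempty interior and a nonempty smooth boundary. The point $\hat{\mathbf{z}}=\mathbf{L}(\hat{\mathbf{x}}-\mathbf{x}_{true})$ is a boundary point nearest to $\mathbf{z}$. The outward unit normal $\mathbf{u}$ there is a positive multiple of $\mathbf{L}^{-1}\mathbf{D}\hat{\mathbf{x}}$.

From (4), $\mathbf{L}\mathbf{B}\mathbf{L}=\mathbf{I}-\mathbf{u}\mathbf{u}^T$, and $\mathbf{W}=\mathbf{R}^{-1}$ gives $\mathbf{P}=\mathbf{B}\overline{\mathbf{W}}\mathbf{B}=\mathbf{B}$. Since $\tilde{\mathbf{x}}=\mathbf{B}\mathbf{L}\hat{\mathbf{z}}$ and $\mathbf{z}-\hat{\mathbf{z}}$ is parallel to $\mathbf{u}$,

$$\epsilon=\hat{\mathbf{z}}^T(\mathbf{I}-\mathbf{u}\mathbf{u}^T)\hat{\mathbf{z}}=\|\mathbf{z}\|^2-(\mathbf{z}^T\mathbf{u})^2. \tag{A1}$$

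Define

$$f(\mathbf{z})=\sup_{\|\mathbf{b}\|=1}\Big(\mathbf{b}^T\mathbf{z}-\sup_{\mathbf{k}\in\mathcal{K}}\mathbf{b}^T\mathbf{k}\Big). \tag{A2}$$

This function is convex and 1-Lipschitz. Because $\mathcal{K}$ is the intersection of its supporting half-spaces, $f$ is the distance to the boundary outside $\mathcal{K}$, and minus that distance inside. Hence $\mathbf{z}=\hat{\mathbf{z}}+f(\mathbf{z})\mathbf{u}$, and the supremum in (A2) is attained at $\mathbf{b}=\mathbf{u}$. Thus $\mathbf{u}$ is a subgradient of $f$ at $\mathbf{z}$.

At almost every $\mathbf{z}$, $f$ is differentiable. There $\mathbf{u}=\nabla f(\mathbf{z})$, which determines $\hat{\mathbf{z}}$ uniquely, and (A1) equals $\Lambda_f(\mathbf{z})^2$.

### 2. Proof of Proposition 2

Fix $\mathbf{a},\mathbf{b}\in\mathbb{R}^n$ and $\lambda\in\mathbb{R}$. Put $\boldsymbol{\Omega}=\mathbf{a}\mathbf{b}^T-\mathbf{b}\mathbf{a}^T$ and $\mathbf{S}(\mathbf{z})=\mathbf{z}-\lambda\boldsymbol{\Omega}\nabla f(\mathbf{z})$. The matrix $\boldsymbol{\Omega}\mathbf{G}$ has rank at most two and zero trace. Sylvester's determinant identity gives

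$$\det(\mathbf{I}-\lambda\boldsymbol{\Omega}\mathbf{G})=1+\lambda^2d,\qquad d=(\mathbf{a}^T\mathbf{G}\mathbf{a})(\mathbf{b}^T\mathbf{G}\mathbf{b})-(\mathbf{a}^T\mathbf{G}\mathbf{b})^2\geq0. \tag{A3}$$

The map $\mathbf{S}$ is proper, since it differs from the identity by a bounded map. A proper continuously differentiable map of $\mathbb{R}^n$ to itself with nonvanishing Jacobian is a diffeomorphism, by Hadamard's theorem [13]. Substituting $\mathbf{S}$ into the integral of the Gaussian density gives

$$E\left[\exp\left(\lambda\mathbf{z}^T\boldsymbol{\Omega}\nabla f-\tfrac12\lambda^2\|\boldsymbol{\Omega}\nabla f\|^2\right)(1+\lambda^2d)\right]=1. \tag{A4}$$

Define the Hermite polynomials $h_j$ by

$$\exp\left(\lambda\mathbf{z}^T\mathbf{w}-\tfrac12\lambda^2\|\mathbf{w}\|^2\right)=\sum_{j\geq0}\frac{\lambda^j}{j!}h_j(\mathbf{z},\mathbf{w}).$$

Each $h_j$ is homogeneous of degree $j$ in $\mathbf{w}$. For $\mathbf{p},\boldsymbol{\xi}\in\mathbf{u}^\perp$, the generating function also gives

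$$T_th_j(\cdot,\boldsymbol{\xi})=t^jh_j(\cdot,\boldsymbol{\xi}),\qquad\nabla^2_{\mathbf{p}}h_j(\mathbf{p},\boldsymbol{\xi})=j(j-1)\boldsymbol{\xi}\boldsymbol{\xi}^Th_{j-2}(\mathbf{p},\boldsymbol{\xi}). \tag{A5}$$

Since $\nabla f$ and $\mathbf{G}$ are bounded, (A4) may be expanded in $\lambda$ under the expectation. For $j\geq2$, the result is

$$E[h_j(\mathbf{z},\boldsymbol{\Omega}\nabla f)]+j(j-1)E[d\,h_{j-2}(\mathbf{z},\boldsymbol{\Omega}\nabla f)]=0. \tag{A6}$$

Now let $j$ be even, and average (A6) over independent standard Gaussian vectors $\mathbf{a}$ and $\mathbf{b}$. The integrands have polynomial growth, so this average may be taken first, with $\mathbf{z}$ fixed.

Write $(\mathbf{a}^T\mathbf{u},\mathbf{b}^T\mathbf{u})=\varrho(\cos\psi,\sin\psi)$. Replacing $(\mathbf{a},\mathbf{b})$ by $(\mathbf{a}\cos\psi+\mathbf{b}\sin\psi,\,-\mathbf{a}\sin\psi+\mathbf{b}\cos\psi)$ changes neither $\boldsymbol{\Omega}$ nor $d$. The new pair is $(\varrho\mathbf{u}+\boldsymbol{\xi}',\boldsymbol{\xi})$. Here $\boldsymbol{\xi}$ and $\boldsymbol{\xi}'$ are standard Gaussian on $\mathbf{u}^\perp$, $\varrho$ has the law of $\chi_2$, and the three are independent. Consequently,

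$$\boldsymbol{\Omega}\nabla f=-\varrho r\boldsymbol{\xi},\qquad h_j(\mathbf{z},\boldsymbol{\Omega}\nabla f)=(\varrho r)^jh_j(\mathbf{p},\boldsymbol{\xi}),\qquad E_{\boldsymbol{\xi}'}[d]=\boldsymbol{\xi}^T(\varrho^2\mathbf{M}_0+\mathbf{M}_1)\boldsymbol{\xi}.$$

Put $g_j(\mathbf{p})=E_{\boldsymbol{\xi}}[h_j(\mathbf{p},\boldsymbol{\xi})]$. Using (A5) and $E[\varrho^j]=jE[\varrho^{j-2}]$, the average of (A6) becomes

$$-E[r^jg_j(\mathbf{p})]=E\,\text{trace}\left[r^{j-2}\left(\mathbf{M}_0+\frac1j\mathbf{M}_1\right)g_j''(\mathbf{p})\right]. \tag{A7}$$

By (A5), $T_tg_j=t^jg_j$ and $T_tg_j''=t^{j-2}g_j''$. In particular, $g_j$ has zero Gaussian mean. Since $\int_0^1t(tr)^{j-2}dt=r^{j-2}/j$, equation (A7) is exactly (9) for $g=g_j$.

Finally, $g_j$ is a polynomial in $\|\mathbf{p}\|^2$ whose coefficients do not depend on $\mathbf{u}$, and its leading term is $(j-1)!!\,\|\mathbf{p}\|^j$. Hence $1,g_2,g_4,\ldots$ span the even polynomials in $\|\mathbf{p}\|$. Equation (9) is linear in $g$ and holds trivially for constants, so it holds for all of them.

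### 3. Proof of Theorem 1

First let $\gamma$ be an even convex polynomial, and let $f$ satisfy the hypotheses of Proposition 2. Then $g$ is convex, so $T_tg''\geq\mathbf{0}$ and the right side of (9) is nonnegative. Jensen's inequality gives $T_rg(\mathbf{p})\geq g(r\mathbf{p})=\gamma(\Lambda_f(\mathbf{z}))$. This proves (11) in that case.

For general $f$, let $f_\eta$ be its convolution with a standard smooth mollifier supported in the ball of radius $\eta$. Then $f_\eta$ is convex and 1-Lipschitz, and has bounded Hessian. As $\eta\to0$, $\nabla f_\eta\to\nabla f$ almost everywhere. Since $\Lambda_{f_\eta}(\mathbf{z})\leq\|\mathbf{z}\|$, dominated convergence gives (11) for $f$ and every even convex polynomial.

To reach general $\gamma$, put

$$\Delta(y)=E[(\chi_{n-1}-y)_+]-E[(\Lambda_f(\mathbf{z})-y)_+],\qquad y\geq0.$$

This function is continuous, and $|\Delta(y)|\leq Ce^{-y^2/4}$ for some constant $C$. If $q$ is an even polynomial, then $\gamma(x)=\int_0^x(x-y)q(y)^2dy$ is an even convex polynomial. For this $\gamma$, (11) reads

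$$\int_0^\infty q(y)^2\Delta(y)\,dy\geq0. \tag{A8}$$

By completeness of the Hermite polynomials, the even polynomials are dense in $L^2([0,\infty),e^{-y^2/4}dy)$. The left side of (A8) is continuous in $q$ for that norm. Thus (A8) holds for the indicator of every interval, and $\Delta\geq0$.

Every nondecreasing convex $\gamma$ on $[0,\infty)$ has the form $\gamma(0)+\int_{[0,\infty)}(x-y)_+\,d\mu(y)$ for a nonnegative measure $\mu$. Tonelli's theorem now gives (11). If $f(\mathbf{z})=\mathbf{u}^T\mathbf{z}$ for a fixed unit vector $\mathbf{u}$, then $\Lambda_f(\mathbf{z})$ has the law of $\chi_{n-1}$, so equality holds.

### 4. Proof of Theorem 2

When $\mathbf{W}=\mathbf{R}^{-1}$, the covariance of $\mathbf{x}_{unc}$ is $\overline{\mathbf{W}}^{-1}$. The vector $\mathbf{z}$ in Proposition 1 is then standard Gaussian, and part 1 follows from Theorem 1. If $\text{rank}[\mathbf{D}]=1$, the normal $\mathbf{u}$ is constant up to sign, and (A1) has the law of $\chi^2_{n-1}$.

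Suppose that $\text{rank}[\mathbf{D}]\geq2$. Rotate coordinates so that the first two axes are eigenvectors of $\mathbf{L}^{-1}\mathbf{D}\mathbf{L}^{-1}$ with positive eigenvalues. Write $\mathbf{z}=(\mathbf{z}_a,\mathbf{z}_b)$ with $\mathbf{z}_a\in\mathbb{R}^2$, where $\mathbf{z}_b$ is absent if $n=2$. Then $\mathcal{K}\subset\{\|\mathbf{z}_a\|\leq C\}$ for some $C$. From (A2) and $f(\mathbf{0})=0$,

$$\|\mathbf{z}_a\|-C-1\leq f_\eta(\mathbf{z})\leq\|\mathbf{z}\|+1,\qquad0<\eta\leq1.$$

Fix $\|\mathbf{z}_b\|\leq1$. For every $\mathbf{w}\in\mathbb{R}^2$ with $\|\mathbf{w}\|\leq1/2$, these bounds force $f_\eta-\mathbf{w}^T\mathbf{z}_a$ to attain its minimum over $\mathbf{z}_a$ in the disc $\|\mathbf{z}_a\|\leq2C+6$. The image of that disc under $\nabla_{\mathbf{z}_a}f_\eta$ therefore has area at least $\pi/4$. By the area formula, the leading $2\times2$ minor of $\nabla^2f_\eta$ has integral at least $\pi/4$ over the disc.

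The other principal minors are nonnegative, and the Gaussian density is bounded below on bounded sets. Hence $E[s_2(\nabla^2f_\eta)]\geq c_0$ for some $c_0>0$ independent of $\eta$. Letting $\eta\to0$ in (10) gives $E[\epsilon]\leq n-1-2c_0$.

### 5. Proof of Proposition 3

The vector $\mathbf{z}$ is the image of $\mathbf{R}^{-1/2}\mathbf{v}$ under a matrix with orthonormal rows. It therefore has a spherically symmetric density, and $E[\|\mathbf{z}\|^2]=n$.

Let $\psi\geq0$ be continuous with compact support in $[0,\infty)$, and put $k(x)=\int_x^\infty(y-x)\psi(y)dy$. Then $k\geq0$, $k'\leq0$ and $k''=\psi$. For $f$ as in Proposition 2, (A3) shows that $\int k(\|\mathbf{S}(\mathbf{z})\|^2)(1+\lambda^2d)\,d\mathbf{z}$ does not depend on $\lambda$. Take the coefficient of $\lambda^2$, and sum over all unordered pairs $\mathbf{a},\mathbf{b}$ of distinct coordinate vectors. With $k$, $k'$ and $\psi$ evaluated at $\|\mathbf{z}\|^2$, this gives

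$$2\int\psi\Lambda_f^2\,d\mathbf{z}=-(n-1)\int k'r^2d\mathbf{z}-\int k\,s_2(\mathbf{G})\,d\mathbf{z}\leq-(n-1)\int k'd\mathbf{z}.$$

Equality holds for $f(\mathbf{z})=z_1$. Comparing with that case yields

$$\int\psi\left(\Lambda_f^2-\frac{n-1}{n}\|\mathbf{z}\|^2\right)d\mathbf{z}\leq0.$$

Mollification extends this to every convex 1-Lipschitz $f$. Since $\psi$ is arbitrary, the bracket has nonpositive average on almost every sphere centered at the origin. Integrating against the density of $\mathbf{z}$ and using Proposition 1 gives the result.

### 6. Proof of Proposition 4

Parts 1 and 3 use the ellipse $\mathbf{x}(\theta)=(a\cos\theta,b\sin\theta)$ with $a>b>0$. Let $\mathbf{t}(\theta)$ be its unit tangent and $\mathbf{n}(\theta)$ its outward unit normal. Put $\omega=(a^2\sin^2\theta+b^2\cos^2\theta)^{1/2}$. The curvature is $\kappa=ab/\omega^3$. With $\rho=b\omega/a$, one has

$$\mathbf{x}-\rho\mathbf{n}=\left((a-b^2/a)\cos\theta,\,0\right),$$

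and $\kappa\rho<1$ when $\sin\theta\neq0$.

A point $\mathbf{x}$ of the ellipse is nearest to $\mathbf{x}+\lambda\mathbf{D}\mathbf{x}$ exactly when $\mathbf{I}+\lambda\mathbf{D}\geq\mathbf{0}$, and it is the only nearest point when this matrix is positive definite (see [14]). Thus $\mathbf{x}$ is nearest to $\mathbf{x}+s\mathbf{n}$ exactly when $s\geq-\rho$, and uniquely so when $s>-\rho$. The half-line $s\geq-\rho$ will be called the ray of $\mathbf{x}$.

Take $\mathbf{x}_{true}=\mathbf{x}(\pi/4)$. Below, $\mathbf{t}$, $\mathbf{n}$, $\kappa$ and $\rho$ without arguments refer to this point, and $\hat{\mathbf{t}}$ is the unit tangent at $\hat{\mathbf{x}}$.

*Part 1.* Let $\mathbf{W}=\mathbf{I}$ and $\mathbf{v}=\xi_1\mathbf{n}+\eta\xi_2\mathbf{t}$, where $\xi_1,\xi_2$ are independent standard Gaussians and $\eta>0$. From (4)–(6),

$$\epsilon=\frac{(\hat{\mathbf{t}}^T\mathbf{v})^2}{(\hat{\mathbf{t}}^T\mathbf{n})^2+\eta^2(\hat{\mathbf{t}}^T\mathbf{t})^2}\leq\xi_1^2+\xi_2^2. \tag{A9}$$

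Let $\eta\to0$ with $\xi_1,\xi_2$ fixed. If $\xi_1>-\rho$, the implicit function theorem places $\hat{\mathbf{x}}$ at signed arc length $s=\eta\xi_2/(1+\kappa\xi_1)+O(\eta^2)$ from $\mathbf{x}_{true}$. Then $\hat{\mathbf{t}}=\mathbf{t}-\kappa s\mathbf{n}+O(\eta^2)$, and

$$\epsilon\to\frac{\xi_2^2}{(1+\kappa\xi_1)^2+\kappa^2\xi_2^2}.$$

If $\xi_1<-\rho$, the point $\mathbf{x}_{true}+\xi_1\mathbf{n}$ lies off the major axis. It has a unique nearest point, which is not $\mathbf{x}_{true}$. Nor is it $-\mathbf{x}_{true}$, because the normal lines at $\pm\mathbf{x}_{true}$ are parallel and distinct. Hence $\hat{\mathbf{t}}^T\mathbf{n}$ has a nonzero limit, and $\epsilon\to\xi_1^2$.

Next take $b=\sqrt2$ and let $a\to\infty$, so that $\rho\to1$ and $\kappa\to0$. By (A9), dominated convergence applies to both limits. The iterated limit of $E[\epsilon]$ is

$$E[\xi_1^2\mathbf{1}_{\{\xi_1<-1\}}]+\Pr(\xi_1>-1)=1+(2\pi e)^{-1/2}>1.24.$$

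*Part 2.* Take the constraint $x_1x_2=\ell$, with $\mathbf{x}_{true}=(\sqrt\ell,\sqrt\ell)$ and $\mathbf{W}=\mathbf{R}=\mathbf{I}$. Then $\epsilon=(\hat{\mathbf{t}}^T\mathbf{v})^2\leq\|\mathbf{v}\|^2$. Let $\ell\to0$. If $|v_1|>|v_2|$, then $\hat{\mathbf{x}}\to(v_1,0)$ and the normal $(\hat x_2,\hat x_1)$ tends to $(0,v_1)$, so $\epsilon\to v_1^2$. The other case is symmetric. Thus

$$E[\epsilon]\to E[\max\{v_1^2,v_2^2\}]=1+2/\pi>1.63.$$

The limiting pair of axes and this expectation appear in [8, Example 1].

*Part 3.* Take $b<a<\sqrt2\,b$ and $\mathbf{R}=\mathbf{W}^{-1}=\sigma^2\mathbf{I}$. Put $\psi_\theta(\mathbf{y})=\mathbf{t}(\theta)^T(\mathbf{y}-\mathbf{x}(\theta))$. If $\hat{\mathbf{x}}=\mathbf{x}(\hat\theta)$, then $\psi_{\hat\theta}(\mathbf{y})=0$ and $\sigma\sqrt\epsilon=|\psi_{\hat\theta}(\mathbf{x}_{true})|$.

Since $a<\sqrt2\,b$, the evolute lies inside the ellipse, so exactly two normal lines pass through $\mathbf{x}_{true}$. One is its own. The other belongs to the point of the ellipse farthest from $\mathbf{x}_{true}$, which by reflection lies in the closed third quadrant. The ray of that point lies in the same quadrant, at distance at least $\|\mathbf{x}_{true}\|$ from $\mathbf{x}_{true}$. Since $\rho\leq b<\|\mathbf{x}_{true}\|$, one can choose

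$$\rho<\rho_1<\rho_2<\min\{1/\kappa,\|\mathbf{x}_{true}\|\}.$$

Let $\mathcal{D}$ be the closed disc of radius $\rho_2$ about $\mathbf{x}_{true}$. For small $\sigma$, the set $\{\theta:|\psi_\theta(\mathbf{x}_{true})|\leq c\sigma\}$ has two parts. The first is an interval $[\theta_-,\theta_+]$ about $\pi/4$, with $\psi_{\theta_\pm}(\mathbf{x}_{true})=\mp c\sigma$. The second shrinks to the farthest point, and its rays miss $\mathcal{D}$.

Each of the half-planes $\mathcal{A}_+=\{\psi_{\theta_+}>0\}$ and $\mathcal{A}_-=\{\psi_{\theta_-}<0\}$ contains $\mathbf{y}$ with probability $\frac12\Pr(\chi_1>c)$. Let $\mathcal{S}$ be the complement of their union.

For $\mathbf{y}\in\mathcal{D}$ and small $\sigma$, the derivative of $\psi_\theta(\mathbf{y})$ with respect to arc length satisfies

$$-1-\kappa(\theta)\,\mathbf{n}(\theta)^T(\mathbf{y}-\mathbf{x}(\theta))<0,\qquad\theta\in[\theta_-,\theta_+].$$

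It follows that $\mathcal{A}_+\cap\mathcal{A}_-$ misses $\mathcal{D}$. It also follows that every $\mathbf{y}\in\mathcal{D}$ with $\epsilon\leq c^2$ lies in $\mathcal{S}$. Such a point has $y_2\geq0$, since it lies on the ray of a point in the first quadrant. As $\Pr(\mathbf{y}\notin\mathcal{D})=e^{-\rho_2^2/(2\sigma^2)}$,

$$\Pr(\epsilon\leq c^2)\leq\Pr(\chi_1\leq c)+2e^{-\rho_2^2/(2\sigma^2)}-\Pr(\mathbf{y}\in\mathcal{S},\ y_2<0). \tag{A10}$$

The point $\mathbf{y}^*=\mathbf{x}_{true}-\rho_1\mathbf{n}$ lies below the major axis, and $\psi_{\theta_\pm}(\mathbf{y}^*)=\mp c\sigma(1-\kappa\rho_1)+O(\sigma^2)$. Put $k=c(1-\kappa\rho_1)/2$. For small $\sigma$, the disc of radius $k\sigma$ about $\mathbf{y}^*$ lies in $\mathcal{S}\cap\{y_2<0\}$. Its probability is at least $(k^2/2)e^{-(\rho_1+k\sigma)^2/(2\sigma^2)}$, which exceeds $2e^{-\rho_2^2/(2\sigma^2)}$ for small $\sigma$. Then (A10) gives $\Pr(\epsilon\leq c^2)<\Pr(\chi_1\leq c)$.

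### 7. Proofs of Corollaries 1 and 2

If $\gamma$ is nondecreasing and convex on $[0,\infty)$, so is $x\mapsto\gamma(\sqrt{x^2+s})$ for every $s\geq0$. By independence and (12), the $\epsilon_i$ can be replaced one at a time by independent chi-square variables. Hence $X=(\sum_i\epsilon_i)^{1/2}$ satisfies $E[\gamma(X)]\leq E[\gamma(\chi_\nu)]$.

The passage to tails is a standard argument (see [15]). The density of $\chi_\nu$ is log-concave, so $Q(x)=\Pr(\chi_\nu>x)$ is log-concave on $\mathbb{R}$. With $\beta=-Q'(c)/Q(c)>0$, this gives $Q(x)\leq Q(c)e^{-\beta(x-c)}$ for all real $x$. Taking $x_0=c-1/\beta$,

$$\Pr(X>c)\leq\beta E[(X-x_0)_+]\leq\beta\int_{x_0}^\infty Q(x)\,dx\leq e\,Q(c).$$

This proves Corollary 1.

For Corollary 2, put $\mathbf{z}=\mathbf{C}^{-1/2}(\mathbf{x}_{unc}-\mathbf{x}_{true})$ and $\mathbf{A}=\mathbf{F}\mathbf{C}^{1/2}$. Since $\mathbf{F}\hat{\mathbf{x}}=\mathbf{F}\mathbf{x}_{unc}=\mathbf{0}$, one has $\tilde{\mathbf{x}}=\mathbf{A}\mathbf{z}$ and $\epsilon=\mathbf{z}^T\mathbf{A}^T(\mathbf{A}\mathbf{A}^T)^+\mathbf{A}\mathbf{z}$. The matrix of this quadratic form is the orthogonal projector whose null space is spanned by $\mathbf{C}^{-1/2}\mathbf{x}_{unc}$. Therefore $\epsilon=\Lambda_f(\mathbf{z})^2$ with $f(\mathbf{z})=\|\mathbf{z}+\mathbf{C}^{-1/2}\mathbf{x}_{true}\|$, which is convex and 1-Lipschitz. Theorem 1 gives (12), and the argument above gives (13).
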